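# On the Random Kernels of Residual Networks with Deep Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu & Huang (2021) showed that the Conjugate Kernel (CK) of a ReLU residual network with $m\to\infty$ branches is asymptotically log-normal, provided that the randomness coefficient $\beta\approx5\,\mathrm{depth}/\mathrm{width}$ of a branch stays bounded. We ask how deep the branches may be, and what happens to the CK and the Neural Tangent Kernel (NTK) beyond that depth. There are two phase transitions, located for wide branches at $\beta=2\log m$ and $\beta=8\log m$. Below the first, the log-normal law persists and the NTK is spread over all layers of all branches. Above it, the properly scaled CK has an explicit limit with infinite mean, and the NTK condenses on a few branches. The second transition is invisible to the CK. Beyond it, the NTK also condenses on a few short stretches of layers, and grows faster than the branch depth. We derive the joint limit of the diagonal CK and of the layerwise profile of the diagonal weights NTK in all three phases, for bounded as well as growing branch width.

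## 1. Introduction

A residual network has two depths: the number $m$ of branches and the number $d$ of layers in a branch. Its kernels at initialization are usually studied as the first one grows.

Hu & Huang (2021) allow a branch to be any feedforward ReLU network. Their limit of the CK (their Theorem 6) depends on the shape of the branch only through one hypothesis, that its randomness coefficient $\beta$ is bounded. They also find that the NTK contributions of all weight matrices in identical branches have the same distribution (their Theorem 7).

These results suggest a question. *How large may $\beta$ be, and do the identically distributed layers still share the kernel evenly when it is large?* Marginal distributions cannot decide the second part, and moments diverge well before the answer to the first part changes.

Our contributions are as follows.

- We find the exact range of the log-normal limit under the usual scaling, including the critical window, together with the limit of the total weights NTK.
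- Beyond this range we find a scaling that keeps the network nondegenerate, and the limiting CK in closed form.
- We solve exactly the joint law of the layerwise NTKs in a branch biased toward large output. This reveals a second transition inside the branches.

Table 1 summarizes the results for wide branches.

| $\rho=\lim\beta/\log m$ | Limit of CK | NTK is carried by | Order of NTK |
|---|---|---|---|
| $\rho<2$ | log-normal | all layers of all branches | $d$ |
| $2<\rho<8$ | formula (6) | a few branches, evenly over their layers | $d$ |
| $8<\rho<\infty$ | formula (6) | a few stretches of $o(d)$ layers in a few branches | $d\,\beta^{(1-2\alpha)/(1+2\alpha)}$ |

Table 1: **The three phases.** Here $\alpha\to\sqrt{2/\rho}$. The first row uses the usual scaling and the others use scaling (5).

## 2. Related Works

**Finite Width Kernels.** Hanin & Nica (2020) and Seleznova & Kutyniok (2022) study the second moment of the feedforward NTK at proportional depth and width, and Matveev et al. (2026) consider convolutional networks. Littwin et al. (2020) bound the variance for residual networks. The closest work is Hu & Huang (2021), which gives the law of each layer's contribution and moment bounds for their sum.

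**Infinitely Many Branches.** Diffusion and log-Gaussian limits with shallow branches appear in Peluchetti & Favaro (2020), Li et al. (2021), Marion et al. (2022) and Hayou (2022). Benning et al. (2026) change the driving noise by correlating the weights across layers. Our weights are independent Gaussians, and the limit nevertheless has jumps. We know of no earlier limit theorem for branches with unbounded $\beta$.

**Sums of Random Products.** The first transition has the mechanism of the random energy model (Derrida, 1981). Its scalar form, for sums of independent products, is known (Bovier et al., 2002; Ben Arous et al., 2005; Cranston & Molchanov, 2005). Stable limits for sums along random affine recursions go back to Kesten et al. (1975), and solvable beta–gamma recursions appear in Chamayou & Letac (1991). We also use the tilting method of Bahadur & Ranga Rao (1960) and a telescoping argument as in Bartkiewicz et al. (2011). What we add is the recursion that governs a dominant branch, its analysis uniformly in the width, and the resulting limits for the network.

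## 3. Preliminary

**Residual Network.** Fix the trunk width $n$ and a unit input $x_0\in\mathbb R^n$. Every branch has $L=d-1$ hidden layers of width $N$:

$$x_{i+1}=x_i+\sigma W_{i,d}\,\mathrm{ReLU}\big(W_{i,d-1}\cdots\mathrm{ReLU}(W_{i,1}x_i)\big),\quad 0\le i<m,\qquad f=w^\top x_m .$$

All weights, including those in $w$, are independent standard Gaussians, and the biases are zero. By homogeneity, the layerwise scales of Hu & Huang enter only through their product $\sigma$. In their notation,

$$c_i=n\sigma^2(N/2)^L,\qquad \beta=2/n+5\tau,\qquad\text{where }\tau=L/N.$$

The parameters $L,N,\sigma$ depend on $m$. **Throughout, $m\to\infty$ and $\tau\to\infty$.** The width $N$ may be bounded or not.

**Kernels.** The diagonal CK is $\Sigma=|x_m|^2$. The NTK of one weight matrix is $K_{i,j}=|\partial f/\partial W_{i,j}|^2$, where matrices carry the Frobenius norm. We record all of them in a measure on the unit square,

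$$\mathcal M=\sum_{i,j}K_{i,j}\,\delta_{(i/m,\;j/d)},$$

whose total mass $K$ is the NTK of the branch weights. We omit the bias NTK, which depends on how $\sigma$ is divided among the layers.

For comparison, let $\sigma_i$ be the copy of $\sigma$ in branch $i$, and put

$$K^{\rm gain}=\sum_i(\partial f/\partial\log\sigma_i)^2 .$$

This is the NTK obtained by training one scalar per branch.

**Fractional Moments.** For a standard Gaussian $\xi\in\mathbb R^N$ and real $s>0$, let

$$G_2(N,s)=\mathbf E|\mathrm{ReLU}(\xi)|^{2s},\qquad \Lambda(s)=\log G_2(N,s),\qquad I(s)=s\Lambda'(s)-\Lambda(s).$$

The function $I$ is strictly increasing. The variable $2|\mathrm{ReLU}(\xi)|^2/N$ has mean $1$, variance $5/N$ and central absolute moments $O(N^{-p/2})$ of each order $p$. Taylor expansion of $y^s(\log y)^q$ at $y=1$ therefore gives, locally uniformly in $s>0$,

$$N\Lambda''(s)\to5,\qquad NI(s)\to5s^2/2\qquad(N\to\infty).\tag{1}$$

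In particular $\Lambda''(s)\asymp1/N$ over all $N$. Given an exponent $\alpha$, we write

$$\kappa=\alpha+\tfrac12,\qquad \omega=\sqrt{L\Lambda''(\alpha)}\asymp\sqrt\tau,\qquad \mu_\alpha=\mathbf E|\mathcal N(0,1)|^{2\alpha}.$$

Hats denote limits, and constants $C$ do not depend on $m,L,N$. We set $\chi_0^2=0$.

## 4. Feedforward Networks

Consider one branch with weights $W_1,\dots,W_d$. Fix a unit vector $e$, and let $F$ be the component along $e$ of the output at input $e$. Put

$$u_j=|\partial F/\partial W_j|^2/F^2 .$$

The branches that matter in a residual network have unusually large output. We describe them by the tilted law

$$d\mathbf Q=\frac{|F|^{2\alpha}}{\mathbf E|F|^{2\alpha}}\,d\mathbf P,\qquad\alpha>0 .$$

**Theorem 1** (Joint law of layerwise NTKs)**.** *Under $\mathbf Q$, the law of $(F^2,u_1,\dots,u_d)$ is given by*

$$F^2=\sigma^2\prod_{j=1}^dX_j,\qquad u_d=\frac1{X_d},\qquad u_j=\frac{1+P_ju_{j+1}}{X_j}.\tag{2}$$

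*Here $X_d\sim\chi^2_{2\kappa}$ is independent of the i.i.d. triples $(k_j,X_j,P_j)$, $j\le L$. The law of $k_j$ is proportional to $\binom Nk\Gamma(k/2+\alpha)/\Gamma(k/2)$ on $\{1,\dots,N\}$. Given $k_j$, the variables $X_j\sim\chi^2_{k_j+2\alpha}$ and $P_j\sim\chi^2_{k_j-1}$ are independent. The sequence $(u_j)$ is stationary, with $1/u_j\sim\chi^2_{2\kappa}$.*

**Remark 1.** For every width, $u_j$ has mean $1/(2\alpha-1)$ if $\alpha>1/2$ and infinite mean otherwise. This is the source of the second transition.

Let $A_1,A_2,\dots$ be independent copies of $P_1/X_1$, and let $R=\sum_{j\ge1}A_1\cdots A_j$. Suppose that $\alpha\to\hat\alpha\in(0,1]\setminus\{1/2\}$. We define a normalization $b$ and a process $S$.

- If $\hat\alpha>1/2$, then $b=L/(2\alpha-1)$ and $S(y)=y$.
- If $\hat\alpha<1/2$, then $S$ is the stable subordinator with $\mathbf Ee^{-\lambda S(y)}=e^{-y\lambda^{\hat\kappa}}$, and

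$$b=(B_\kappa\theta L)^{1/\kappa},\qquad B_\kappa=\frac{\Gamma(1-\kappa)}{2^\kappa\Gamma(1+\kappa)},\qquad \theta=\mathbf E[(1+R)^\kappa-R^\kappa].\tag{3}$$

**Theorem 2** (Limiting profile of a branch)**.** *Let $T(y)=\sum_{j\le yd}u_j$. Under $\mathbf Q$, the finite dimensional distributions of $T/b$ converge to those of $S$. If $\hat\alpha>1/2$, then $T(y)/b\to y$ in $L^1$. If $\hat\alpha<1/2$, then $b\asymp N\tau^{1/\kappa}$.*

## 5. Residual Networks

We start with the usual scaling, in which $\sum_ic_i$ converges. Let $\Phi$ be the standard normal distribution function. Measures carry the weak topology.

**Theorem 3** (Range of the log-normal limit)**.** *Suppose that $\sum_ic_i\to\hat c\in(0,\infty)$ and*

$$z:=\frac{\log m-LI(1)}{\sqrt{L\Lambda''(1)}}\to\hat z\in[-\infty,\infty].$$

*Put $c_*=\hat c\,\Phi(\hat z)$. Let $dM_t=\sqrt{c_*/n}\,dZ_t\,M_t$, where $M_0=\mathrm{Id}$ and $Z$ is an $n\times n$ matrix of independent Brownian motions, independent of $w$. Set $\hat x_t=M_tx_0$ and $\hat a_t=(M_1M_t^{-1})^\top w$. Then*

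$$\big(\Sigma,\ \mathcal M/L,\ K^{\rm gain}\big)\Rightarrow\big(|\hat x_1|^2,\ \widehat{\mathcal M},\ \widehat{\mathcal M}([0,1]^2)\big),\qquad \widehat{\mathcal M}=\frac{c_*}n|\hat x_t|^2|\hat a_t|^2\,dt\,dy .$$

*In particular, $\log\Sigma\Rightarrow\mathcal N(c_*-2c_*/n,\ 4c_*/n)$.*

**Remark 2.** The limit of Hu & Huang thus holds if and only if $z\to+\infty$. By (1), for wide branches it holds when $\rho<2$ and fails when $\rho>2$. In the latter case $x_m\to x_0$. Moments do not locate this threshold, since $\mathbf E\Sigma^2\ge mc_i^2(1+5/N)^L$ already diverges when $\rho>1$.

For deeper branches, define $\alpha$ by

$$L\,I(\alpha)=\log m,\tag{4}$$

and choose $\sigma$ so that

$$\frac{m\,\sigma^{2\alpha}G_2(N,\alpha)^L}{\alpha\,\omega\sqrt{2\pi}}\to\hat c\in(0,\infty).\tag{5}$$

To describe the limit, take the arrival times $\Gamma_k$ of a unit Poisson process, uniform times $t_k\in[0,1]$, and standard Gaussian vectors $g_k,g_k'\in\mathbb R^n$. These are mutually independent and independent of $w$. Put

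$$\hat J_k=\Big(\frac{\hat c}{\mu_{\hat\alpha}\Gamma_k}\Big)^{1/(2\hat\alpha)}g_kg_k'^\top,\qquad \hat x_t=\prod_{t_k\le t}(\mathrm{Id}+\hat J_k)\,x_0,\qquad \hat a_t=\Big[\prod_{t_k>t}(\mathrm{Id}+\hat J_k)\Big]^\top w .$$

Later factors stand on the left. The products are limits in probability of the products over $|\hat J_k|>\varepsilon$. Finally, let $f_k=\hat a_{t_k}^\top\hat J_k\hat x_{t_k-}$.

**Theorem 4** (Limiting CK and NTK for deep branches)**.** *Assume (4) and (5), with $\alpha\to\hat\alpha\in(0,1)\setminus\{1/2\}$. Let $S_k$ be independent copies of $S$, independent of the above. Then*

$$\big(\Sigma,\ \mathcal M/b,\ K^{\rm gain}\big)\Rightarrow\Big(|\hat x_1|^2,\ \ \sum_kf_k^2\,\delta_{t_k}\otimes dS_k,\ \ \sum_kf_k^2\Big).$$

*The limiting measure is almost surely finite and nonzero. It is a sum of uniform measures on vertical segments if $\hat\alpha>1/2$, and it is purely atomic if $\hat\alpha<1/2$.*

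**Remark 3.** At any width, the transitions lie at $L=\log m/I(1)$ and $L=\log m/I(1/2)$. For $N\to\infty$, (1) gives $\hat\alpha=\sqrt{2/\rho}$, so they lie at $\rho=2$ and $\rho=8$. The nested stable indices $\hat\alpha<\hat\alpha+1/2$ of the last phase resemble a two-level cascade of Ruelle (1987).

**Corollary 1** (Limiting distribution of CK)**.** *In Theorem 4, for $-n/2<\operatorname{Re}r<\hat\alpha$,*

$$\mathbf E|\hat x_1|^{2r}=\exp\left(-\hat c\,2^{\hat\alpha}\,\Gamma(1-\hat\alpha)\,\frac{\Gamma(\frac n2+r)\,\Gamma(\hat\alpha-r)}{\Gamma(\frac n2+r-\hat\alpha)\,\Gamma(-r)}\right).\tag{6}$$

*The moments of real order $r\ge\hat\alpha$ are infinite.*

**Remark 4.** The exponent in (6) is the one associated with the radial part of an isotropic stable process (Caballero et al., 2011). At $\hat\alpha=1$ the fraction equals $-\frac n2\big(r+\frac4n\binom r2\big)$, a multiple of the exponent in Corollary 3 of Hu & Huang. Nothing special happens to (6) at $\hat\alpha=1/2$.

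**Remark 5.** Under (4) and (5),

$$\log\sum_ic_i=L\int_\alpha^1(1-s)\Lambda''(s)\,ds+O(\log\tau)\to\infty .$$

For wide branches, $\sum_ic_i=m^{(1-\hat\alpha)^2/\hat\alpha^2+o(1)}$. Boundedness of $\sum_ic_i$, which Remark 8 of Hu & Huang derives from their Theorem 6, is therefore not necessary for nondegenerate kernels once the branches are deep. Fractional moments were proposed for initializing feedforward networks by Gurbuzbalaban & Hu (2021). Here the architecture determines their order.

**Corollary 2** (A deterministic order parameter)**.** *Let $N\to\infty$ and $\beta/\log m\to\rho$. Use the scaling of Theorem 3 if $\rho<2$, and that of Theorem 4 if $\rho>2$. Then, in probability,*

$$\frac K{d\,K^{\rm gain}}\to\begin{cases}1,&\rho<2,\\ \big(\sqrt{8/\rho}-1\big)^{-1},&2<\rho<8,\\ \infty,&8<\rho<\infty.\end{cases}$$

## 6. Overview of Proof

### 6.1. One Branch

We split the backward vector into its components parallel and orthogonal to the forward vector. The parallel component is determined by $F$, and the orthogonal one is a fresh Gaussian. This gives recursion (2), whose memory has length of order $N$. Since $L\gg N$, its sum is close to a sum of independent blocks (Appendices A and B).

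### 6.2. Residual Network

In Theorem 3 no single branch is large, and a diffusion approximation applies (Appendix C). In Theorem 4 the branches of order one form a Poisson process. Equation (4) selects the tilt under which such branches are typical. We show that their Jacobians have rank one in the limit, and that their profiles are asymptotically independent of both their size and their direction. This lets us insert Theorem 2 into the network (Appendix D).

## 7. Conclusion

With deep branches, the kernels are governed by $\beta/\log m$. As this ratio grows, the limiting NTK profile lives on a square, then on segments, then on points, although all layers have the same marginal law throughout. Our results concern diagonal elements at initialization. We do not treat off-diagonal elements, training, or the boundary values $\hat\alpha\in\{0,1/2,1\}$ under scaling (5).

## References

Bahadur, R. R. and Ranga Rao, R. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

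Bartkiewicz, K., Jakubowski, A., Mikosch, T., and Wintenberger, O. Stable limits for sums of dependent infinite variance random variables. *Probab. Theory Relat. Fields*, 2011.

Ben Arous, G., Bogachev, L., and Molchanov, S. Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields*, 2005.

Benning, F., Nourdin, I., and Peccati, G. Correlated initialization of deep residual networks. arXiv:2609.03589, 2026.

Bovier, A., Kurkova, I., and Löwe, M. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*, 2002.

Caballero, M. E., Pardo, J. C., and Pérez, J. L. Explicit identities for Lévy processes associated to symmetric stable processes. *Bernoulli*, 2011.

Chamayou, J.-F. and Letac, G. Explicit stationary distributions for compositions of random functions and products of random matrices. *J. Theoret. Probab.*, 1991.

Cranston, M. and Molchanov, S. Limit laws for sums of products of exponentials of iid random variables. *Israel J. Math.*, 2005.

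Derrida, B. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.

Dyda, B., Kuznetsov, A., and Kwaśnicki, M. Fractional Laplace operator and Meijer G-function. *Constr. Approx.*, 2017.

Ethier, S. and Kurtz, T. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

Gurbuzbalaban, M. and Hu, Y. Fractional moment-preserving initialization schemes for training deep neural networks. *AISTATS*, 2021.

Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Commun. Math. Phys.*, 2019.

Hanin, B. and Nica, M. Finite depth and width corrections to the neural tangent kernel. *ICLR*, 2020.

Hayou, S. On the infinite-depth limit of finite-width neural networks. arXiv:2210.00688, 2022.

Hu, Z. and Huang, H. On the random conjugate kernel and neural tangent kernel. *ICML*, 2021.

Kesten, H., Kozlov, M. V., and Spitzer, F. A limit law for random walk in a random environment. *Compositio Math.*, 1975.

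Li, M. B., Nica, M., and Roy, D. M. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*, 2021.

Littwin, E., Galanti, T., and Wolf, L. On random kernels of residual architectures. arXiv:2001.10460, 2020.

Marion, P., Fermanian, A., Biau, G., and Vert, J.-P. Scaling ResNets in the large-depth regime. arXiv:2206.06929, 2022.

Matveev, M., Esser, P., Kutyniok, G., and Seleznova, M. Deviations from the NTK regime in CNNs under joint depth-width scaling. arXiv:2611.25624, 2026.

Peluchetti, S. and Favaro, S. Infinitely deep neural networks as diffusion processes. *AISTATS*, 2020.

Ruelle, D. A mathematical reformulation of Derrida's REM and GREM. *Commun. Math. Phys.*, 1987.

Seleznova, M. and Kutyniok, G. Neural tangent kernel beyond the infinite-width limit: Effects of depth and initialization. *ICML*, 2022.

## A. Independent Gates and Proof of Theorem 1

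The following reduction follows Hanin & Nica (2019).

**Lemma 1.** *The joint law of $\Sigma$, $K^{\rm gain}$ and all $K_{i,j}$ is unchanged if every ReLU is replaced by multiplication with an independent Bernoulli$(1/2)$ gate. The same holds for $F$ and the norms $|\partial F/\partial W_j|$ of one branch.*

*Proof.* Fix a gate pattern and regard the network as linear. Negating the incoming and outgoing weights of one hidden unit negates its preactivation. It changes neither the other preactivations nor the listed quantities.

Almost surely, zero preactivations occur only after a fully inactive layer, in which case the branch and its derivatives vanish. Break these ties by independent fair coins, flipped together with the unit. Then exactly one choice of signs makes the fixed pattern the true activation pattern. Average over signs and sum over patterns. ∎

We work in the gated model from now on, so the branches are i.i.d. For one branch with gate matrices $D_j$, define

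$$J=\sigma W_dD_LW_L\cdots D_1W_1,$$

$$p_0(x)=x,\quad p_j(x)=D_jW_jp_{j-1}(x),\qquad q_d(a)=a,\quad q_j(a)=D_jW_{j+1}^\top q_{j+1}(a),$$

$$K_j(x,a)=\sigma^2|p_{j-1}(x)|^2|q_j(a)|^2 .$$

Then $F=e^\top Je$ and $u_j=K_j(e,e)/F^2$. In the network,

$$x_{i+1}=(\mathrm{Id}+J_i)x_i,\qquad a_m=w,\qquad a_i=(\mathrm{Id}+J_i)^\top a_{i+1},$$

and $K_{i,j}$ is the form $K_j$ of branch $i$ evaluated at $(x_i,a_{i+1})$. We use four facts.

- Under $\mathbf P$, a branch is invariant under separate orthogonal transformations of its input and output.
- *Transposition*, which reverses the layers and transposes the matrices, preserves $\mathbf P$, $F$ and hence $\mathbf Q$. It exchanges $p_j$ with $q_{d-j}$, and $u_j$ with $u_{d+1-j}$.
- The forms $K_j$ lie in the finite dimensional space of biquadratic forms. On unit vectors, $0\le K_j\le\operatorname{tr}K_j:=\sum_{s,s'}K_j(e_s,e_{s'})$, where $(e_s)$ is an orthonormal basis.
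- Almost surely, $F=0$ only if some $D_j=0$, and then $J$ and all $K_j$ vanish.

*Proof of Theorem 1.* Write $p_j=p_j(e)$ and $q_j=q_j(e)$. Put

$$k_j=\operatorname{rank}D_j,\qquad X_j=\frac{|p_j|^2}{|p_{j-1}|^2},\qquad g=\frac{W_dp_L}{|p_L|},\qquad X_d=(e^\top g)^2 .$$

Under $\mathbf P$, given the earlier layers and $p_{j-1}\ne0$, the variable $k_j$ is binomial and $X_j\sim\chi^2_{k_j}$. Likewise $g$ is standard Gaussian. The density of $\mathbf Q$ is proportional to $\prod_jX_j^\alpha$, which gives the stated law of the $k_j$ and $X_j$.

Let $\mathcal F$ be generated by the gates and the vectors $W_jp_{j-1}$. Given $\mathcal F$, the restrictions of the $W_{j+1}$ to $p_j^\perp$ are independent standard Gaussian matrices. This remains true under $\mathbf Q$, whose density is $\mathcal F$-measurable.

Since $q_j^\top p_j=F/\sigma$, we have

$$|q_j|^2=\frac{F^2}{\sigma^2|p_j|^2}+P_j|q_{j+1}|^2,$$

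where $P_j$ is the squared length of the projection of $W_{j+1}^\top q_{j+1}/|q_{j+1}|$ on $\operatorname{ran}D_j\cap p_j^\perp$. Given $\mathcal F$ and $W_{j+2},\dots,W_d$, it has law $\chi^2_{k_j-1}$. Multiplication by $\sigma^2|p_{j-1}|^2/F^2$ gives (2).

If $Y=1/u_{j+1}\sim\chi^2_{2\kappa}$, then $1/u_j=X_j\cdot Y/(Y+P_j)$. Given $k_j=k$, this is a $\chi^2_{k-1+2\kappa}$ variable times an independent $\mathrm{Beta}(\kappa,\frac{k-1}2)$ variable, the latter being $1$ if $k=1$. The product has law $\chi^2_{2\kappa}$ for every $k$. ∎

The same argument shows that, for any $r$, the following three objects are independent under $\mathbf Q$: the first $r$ layers, the triples with index above $r$, and $g$.

## B. Proof of Theorem 2

Expectations in this appendix are under $\mathbf Q$. Let $\Pi_j=A_1\cdots A_j$, with $\Pi_0=1$, and $R_r=\sum_{j=1}^r\Pi_j$.

**Lemma 2.**

*(a) Let $V_r$ be a sum of $r$ independent copies of $\log X_1-\Lambda'(\alpha)$. Then $\mathbf EV_r^4\le C(r/N)^2$, and for $r\ge2$ the density of $V_r$ is at most $C\sqrt{N/r}$. As $r\to\infty$, the density of $V_r/\sqrt{r\Lambda''(\alpha)}$ converges uniformly to the standard normal density.*

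*(b) For fixed $\gamma\in(0,1]$ with $\gamma<\hat\kappa$,*

$$\mathbf EA_1^\gamma\le e^{-1/(CN)},\qquad \mathbf E\sup_j\Pi_j^\gamma\le C,\qquad \mathbf ER^\gamma\le CN^\gamma .$$

*(c) $\mathbf E(1+R_r)^{-1}\le C/\min(r+1,N)$.*

*Proof.* (a) By the expansion used for (1), $\sqrt NV_1$ has mean zero, variance of order one and bounded fourth moment. For $h=k/2+\alpha\le2N$,

$$\left|\frac{\Gamma(h+it\sqrt N)}{\Gamma(h)}\right|^2=\prod_{l\ge0}\Big(1+\frac{Nt^2}{(h+l)^2}\Big)^{-1}\le\Big(1+\frac{t^2}{9N}\Big)^{-N}\le\Big(1+\frac{t^2}9\Big)^{-1}.$$

So for $r\ge2$, the characteristic function of $\sqrt{N/r}\,V_r$ is bounded by $(1+t^2/18)^{-1}$. Lyapunov's theorem, Fourier inversion and dominated convergence give the claims.

(b) If $k=1$, then $A_1=0$. Otherwise put $h=(k-1)/2$. Since $(\log\Gamma)''(x)\ge1/x$,

$$\mathbf E[A_1^\gamma\mid k]=\frac{\Gamma(h+\gamma)\Gamma(h+\kappa-\gamma)}{\Gamma(h)\Gamma(h+\kappa)}\le\exp\Big(-\frac{\gamma(\kappa-\gamma)}{h+\kappa}\Big).$$

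This also holds for an exponent $\gamma'\in(\gamma,\hat\kappa)$. Thus $\Pi_j^{\gamma'}$ is a supermartingale and $\mathbf Q(\sup_j\Pi_j>t)\le t^{-\gamma'}$, which gives the second bound. Grouping the terms of $R$ in runs of $N$ gives $\mathbf ER^\gamma\le CN^\gamma\sum_{l\ge0}e^{-l/C}$.

(c) We may assume $r\le N$ and $N\ge16$. Outside an event of probability at most $C/N$, all of $k_1,\dots,k_N$ are at least $N/4$. For such $k$,

$$\mathbf E[A_1^{-1}\mid k]=\frac{k+2\alpha}{k-3}\le1+\frac CN .$$

Now use $(1+R_r)^{-1}\le(r+1)^{-2}\sum_{j=0}^r\Pi_j^{-1}$ on the good event, and the bound $1$ elsewhere. ∎

We prove Theorem 2 with two additions. Let $V(y)=\sum_{j\le\min(yd,L)}(\log X_j-\Lambda'(\alpha))$.

**Lemma 3.** *Theorem 2 holds. Moreover, $T/b$, $V/\omega$ and $g$ converge jointly in finite dimensional distributions to independent limits, the second being Brownian motion. For fixed $0<\gamma<\min(1,\hat\kappa)$ and every interval $\mathcal I$ of layers,*

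$$\mathbf E\Big(\frac1b\sum_{j\in\mathcal I}u_j\Big)^\gamma\le C\Big(\frac{|\mathcal I|+N}L\Big)^\gamma.\tag{7}$$

*Proof.* Relabel the stationary chain as $U_j=A_jU_{j-1}+1/X_j$, and put $Y_l=U_0+\dots+U_{l-1}$. Let $r=\lceil N\sqrt\tau\rceil$. If $\hat\alpha>1/2$, then (7) follows from Jensen's inequality.

*Step 1: one block, for $\hat\alpha<1/2$.* Let $\varphi(t)=\mathbf Ee^{-tU_0}$. The density of $1/\chi^2_{2\kappa}$ gives

$$-\varphi'(t)=B_\kappa\kappa t^{\kappa-1}h(t),\qquad h(t)=\frac1{\Gamma(1-\kappa)}\int_0^\infty s^{-\kappa}e^{-s-t/(2s)}\,ds .$$

The function $h$ decreases from $h(0)=1$.

Put $H(x)=(1+x)^\kappa-x^\kappa$. It is decreasing and lies between $\kappa(1+x)^{\kappa-1}$ and $(1+x)^{\kappa-1}$. Since $\kappa>1/2$, Lemma 2(c) gives

$$\|H(R_l)\|_{L^2}\le C\min(l+1,N)^{\kappa-1}.\tag{8}$$

By Lemma 2(b), $R\le CN$ with probability at least $1/2$. Hence $\theta\asymp N^{\kappa-1}$ and $b\asymp N\tau^{1/\kappa}$.

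Write $U_1+\dots+U_l=U_0R_l+Y_l'$, where $(R_l,Y_l')$ is independent of $U_0$. Put $t=\lambda/b$ and $\psi_l=1-\mathbf Ee^{-tY_l}$. By stationarity,

$$\psi_{l+1}-\psi_l=\mathbf E\big[e^{-tY_l'}\big(\varphi(tR_l)-\varphi(t+tR_l)\big)\big].$$

Since $B_\kappa t^\kappa=\lambda^\kappa/(\theta L)$, it follows that

$$\frac{\lambda^\kappa}{\theta L}\,\mathbf E\big[e^{-tY_l'}h(t+tR)H(R)\big]\le\psi_{l+1}-\psi_l\le\frac{\lambda^\kappa}{\theta L}\,\mathbf EH(R_l).\tag{9}$$

Summing the upper bound with (8) gives $\psi_l\le C\lambda^\kappa(l+N)/L$ for all $\lambda>0$. Therefore $\mathbf Q(Y_l>sb)\le Cs^{-\kappa}(l+N)/L$, which implies (7).

Now fix $\lambda$ and let $N\tau^{1/4}\le l\le r$. Both $tY_l'$ and $t+tR$ tend to zero in probability, uniformly in $l$. By (8), the left side of (9) is $(1+o(1))\lambda^\kappa/L$.

For the right side, treating $x\le1$ and $x\ge1$ separately shows that $H(x)-H(x+s)\le Cs^\kappa/(1+x)$. Thus

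$$N^{1-\kappa}\big(H(R_l)-H(R)\big)\le C\Big(\frac{R-R_l}N\Big)^\kappa\frac N{1+R_l}.$$

This tends to zero in probability by Lemma 2(b,c), because $R-R_l$ is $\Pi_l$ times an independent copy of $R$. By (8) it also tends to zero in mean. The indices $l<N\tau^{1/4}$ contribute $o(r/L)$, so

$$\psi_r=(1+o(1))\,\lambda^\kappa r/L.\tag{10}$$

*Step 2: independent blocks.* Divide the layers $L,\dots,1$ into blocks of length $r$. Incomplete blocks are negligible by (7) and Lemma 2(a).

At the start of each block, restart the recursion from a fresh copy of $U_0$. The block sums become independent copies of $Y_r$, independent also of $g$. The change in one block is at most $(U+U')R$, where $U,U'$ are the two starting values and $R$ is independent of them. The total change therefore has $\gamma'$-th moment at most $C\sqrt\tau N^{\gamma'}$. This is $o(b^{\gamma'})$ with $\gamma'=1$ if $\hat\alpha>1/2$, and with $\gamma'=1/2$ otherwise.

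If $\hat\alpha>1/2$, then $Y_r/r$ has mean $1/(2\alpha-1)$ and is bounded in $L^p$ for $1<p<\hat\kappa$. The $L^1$ law of large numbers applies, and incomplete blocks contribute $O(r/L)$ in mean. If $\hat\alpha<1/2$, then (10) gives $(1-\psi_r)^{yL/r}\to e^{-y\lambda^{\hat\kappa}}$. Disjoint intervals use independent blocks, so Theorem 2 follows.

*Step 3: independence of the limits.* For the two sums $Y_r,V_r$ of one block, put $E_1=1-e^{-\lambda Y_r/b}$ and $E_2=1-e^{isV_r/\omega}$. For any $\eta>0$, Lemma 2(a) gives

$$\mathbf E|E_1E_2|\le\eta\,\mathbf EE_1+2\mathbf Q(|E_2|>\eta)\le C\eta\,\frac rL+C\eta^{-4}\Big(\frac rL\Big)^2 .$$

So the cross term is $o(r/L)$. There are $O(L/r)$ blocks, and the joint transform factorizes in the limit. ∎

## C. Proof of Theorem 3

Take $\alpha=1$, so that $b=L$. Here and in Appendix D, write $\mathcal K(y)=b^{-1}\sum_{j\le yd}K_j$ for the cumulative form of a branch.

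We have $m\mathbf EF^2\to\hat c/n$. Under $\mathbf Q$, Theorem 1 gives $\log F^2=-\omega z+V(1)+O_{\mathbf Q}(1)$. Since $\omega\to\infty$, it follows that $\mathbf Q(|F|\le\varepsilon)\to\Phi(\hat z)$ for every $\varepsilon>0$. In particular $\mathbf Q(\varepsilon<|F|\le\varepsilon')\to0$ for all $\varepsilon'>\varepsilon$. Undoing the tilt gives

$$m\mathbf E[F^2;|F|\le\varepsilon]\to c_*/n,\qquad m\mathbf P(|F|>\varepsilon)=m\mathbf EF^2\cdot\mathbf E_{\mathbf Q}[F^{-2};|F|>\varepsilon]\to0.\tag{11}$$

Every entry of $J$ has the law of $F$, so $m\mathbf P(|J|>\varepsilon)\to0$. By orthogonal invariance, the entries of $J1_{|J|\le1}$ are centered and uncorrelated. Their variance is $(c_*+o(1))/(nm)$.

We use the following diffusion approximation (Ethier & Kurtz, 1986, Corollary 7.4.2). Markov chains with time step $1/m$ and a common initial state converge to a diffusion with continuous coefficients and a well-posed martingale problem, provided that, locally uniformly in the state:

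- their truncated drifts and covariances, multiplied by $m$, converge to its coefficients;
- jumps above any fixed size have probability $o(1/m)$.

Hence the partial products of the $\mathrm{Id}+J_i$ converge to $M_t$. This process is continuous and invertible, so the paths $(x_i,a_i)$ converge to $(\hat x_t,\hat a_t)$ in the uniform topology.

By (11) and Chebyshev's inequality for the truncated variables, $\sum_{i\le tm}F_i^2\to tc_*/n$ in probability. Theorem 2 gives

$$m\,\mathbf E\big|\mathcal K(y)(e,e)-yF^2\big|=m\mathbf EF^2\cdot\mathbf E_{\mathbf Q}|T(y)/b-y|\to0 .$$

By invariance and polarization, $\sum_{i\le tm}\mathcal K_i(y)$ converges in probability to the form $ty(c_*/n)|x|^2|a|^2$.

Now consider

$$L^{-1}\mathcal M([0,t]\times[0,y])=\sum_{i\le tm}\mathcal K_i(y)(x_i,a_{i+1}).$$

Freeze the arguments on the cells of a fine partition of $[0,1]$. The error vanishes in probability with the mesh, because the limiting paths are continuous and $\sum_i\operatorname{tr}\mathcal K_i(1)$ has bounded mean. The frozen sums converge to Riemann sums of $\widehat{\mathcal M}$. Joint convergence on these rectangles gives convergence of the measures.

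The same argument applies to $K^{\rm gain}=\sum_i(a_{i+1}^\top J_ix_i)^2$. Itô's formula gives the law of $\log|\hat x_1|^2$. ∎

## D. Proof of Theorem 4

Fix $\gamma\in(\hat\alpha,\min(1,\hat\kappa))$ and put $r=\lceil N\sqrt\tau\rceil$. By (4), (5) and Theorem 1,

$$m\mathbf E|F|^{2\alpha}\sim\hat c\,\hat\alpha\,\mu_{\hat\alpha}\,\omega\sqrt{2\pi},\qquad \log F^2=V(1)+\log X_d+O(\log\omega),\tag{12}$$

where the last term is deterministic.

### D.1. Truncated Moments

For every real $s$ and every interval $\mathcal I$ of layers,

$$\mathbf Q(\log F^2\in[s,s+1])\le\frac C\omega,\qquad \mathbf E_{\mathbf Q}\Big[\Big(\frac1b\sum_{\mathcal I}u_j\Big)^\gamma;\ \log F^2\in[s,s+1]\Big]\le\frac C\omega\Big(\frac{|\mathcal I|+N}L\Big)^\gamma.\tag{13}$$

To see this, suppose first that $\mathcal I\subset(L/2,d]$, and condition on the variables with index above $L/2$. They determine the $u_j$ in question. The sum of the remaining $\log X_j$ has density at most $C/\omega$, so (7) gives the claim. Transposition handles the other half of the layers.

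Undo the tilt using (12), and sum (13) over unit windows. For all $t>0$ this yields

$$m\mathbf P(|F|>t)\le Ct^{-2\alpha},\qquad m\mathbf E[F^2;|F|\le t]\le Ct^{2-2\alpha},\tag{14}$$

$$m\mathbf E\Big[\Big(\frac1b\sum_{\mathcal I}K_j(e,e)\Big)^\gamma;\ |F|\le t\Big]\le Ct^{2(\gamma-\alpha)}\Big(\frac{|\mathcal I|+N}L\Big)^\gamma.\tag{15}$$

By invariance, these bounds hold for every pair of basis vectors in place of $(e,e)$, with the corresponding entry of $J$ in place of $F$.

### D.2. Rank One Structure

Let $v=Je/F=g/(e^\top g)$. Define $v'$ by $v'^\top x=p_r(x)^\top p_r(e)/|p_r(e)|^2$. It depends only on the first $r$ layers.

**Lemma 4.** *Outside an event of $\mathbf Q$-probability $O(e^{-\sqrt\tau/C})$, we have $J/F=vv'^\top+o(1)$ and*

$$K_j(x,a)=K_j(e,e)\,\big(|v'^\top x|+o(1)\big)^2\big(|v^\top a|+o(1)\big)^2,$$

*uniformly over unit vectors $x,a$ and $r<j\le d-r$. The vectors $v$ and $v'$ have the same limiting law.*

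*Proof.* For a unit vector $x\perp e$, write $p_j(x)=\ell_jp_j(e)+z_j$ with $z_j\perp p_j(e)$. Put $\zeta_j=|z_j|^2/|p_j(e)|^2$. Given $\mathcal F$ and the earlier matrices, $W_jz_{j-1}$ is an isotropic Gaussian. Hence

$$\zeta_j=\zeta_{j-1}P_j'/X_j,\qquad \ell_j=\ell_{j-1}+\sqrt{\zeta_{j-1}/X_j}\;\xi_j,$$

where the $P_j'\sim\chi^2_{k_j-1}$ and $\xi_j\sim\mathcal N(0,1)$ are independent given $\mathcal F$. Lemma 2(b) with exponent $1/2$ gives

$$\mathbf E_{\mathbf Q}\max_{j\ge r}\sqrt{\zeta_j}\le Ce^{-\sqrt\tau/C}.$$

Given all $X_j$ and $P_j'$, the process $\ell_j-\ell_r$ is a Gaussian martingale of total variance $\sum_{j>r}\zeta_{j-1}/X_j$. This sum is $\zeta_r$ times an independent factor. Iterating (2) shows that the factor is stochastically at most $u_1$, and $\mathbf E_{\mathbf Q}\sqrt{u_1}\le C$. By Doob's inequality,

$$\mathbf E_{\mathbf Q}\max_{j\ge r}|\ell_j-\ell_r|\le Ce^{-\sqrt\tau/C}.$$

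Finally, $|Jx-\ell_LJe|/|F|$ has the law of $\sqrt{\zeta_L\chi_n^2/X_d}$, so its mean obeys the same bound.

Apply Markov's inequality for $x$ in a basis of $e^\perp$, and extend by linearity. We obtain $J/F=vv'^\top+o(1)$ and

$$|p_j(x)-(v'^\top x)p_j(e)|=o(|p_j(e)|),\qquad j\ge r.$$

Since $e^\top v=1$, we also have $v'=J^\top e/F+o(1)$. Transposition now gives the corresponding estimate for $q_j(a)$ with coefficient $v^\top a$, as well as the last claim. ∎

### D.3. One Large Branch

Let $\nu$ be the intensity measure of the points $\hat J_k$. Write $J^{(2)}(x,a)=(a^\top Jx)^2$. In this subsection, processes in $y$ are evaluated on a fixed finite set.

**Lemma 5.** *For every $\varepsilon>0$, the measures $m\mathbf P((J,\mathcal K)\in\cdot\,,\ |J|>\varepsilon)$ converge weakly. The limit is the image of $\nu|_{\{|J|>\varepsilon\}}\otimes\mathrm{Law}(S)$ under $(J,S)\mapsto(J,SJ^{(2)})$.*

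*Proof. Step 1: a local limit.* Let $\hat v,\hat v'$ be independent copies of the limit of $v$, independent of $S$. We claim that, for $\phi\in C_c(\mathbb R)$ and bounded Lipschitz $\Psi$,

$$\omega\sqrt{2\pi}\;\mathbf E_{\mathbf Q}\big[\phi(\log F^2)\,\Psi(v,v',T/b)\big]\to\int\phi\cdot\mathbf E\Psi(\hat v,\hat v',S).\tag{16}$$

Fix $\eta\in(0,1)$ and replace $T(y)$ by $(T(y)-T(\eta))_+$. By (13), this changes the left side by at most $C\eta^\gamma+o(1)$. The arguments of $\Psi$ and the other terms of $\log F^2$ are then jointly independent of the $X_j$ with $r<j\le\eta d$.

Integrate out these $X_j$ using Lemma 2(a) and (12). The first $r$ layers contribute $o(\omega)$ to $V$ in probability. With $\mathfrak n_\eta$ the density of $\mathcal N(0,\eta)$, the left side becomes

$$\sqrt{2\pi}\int\phi\cdot\mathbf E_{\mathbf Q}\Big[\mathfrak n_\eta\Big(\frac{V(1)-V(\eta)}\omega\Big)\Psi\Big]+o(1).$$

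By Lemma 3 and the independence of $v'$ from the later layers, the expectation factorizes in the limit. The factor coming from $\mathfrak n_\eta$ is $(\mathfrak n_\eta*\mathfrak n_{1-\eta})(0)=1/\sqrt{2\pi}$. Letting $\eta\to0$ proves (16).

*Step 2: identification.* By (12) and (16), on compact ranges of $s=\log F^2$, the law of $(s,v,v',T/b)$ under $m\mathbf P$ converges to

$$\hat c\,\hat\alpha\,\mu_{\hat\alpha}\,e^{-\hat\alpha s}ds\otimes\mathrm{Law}(\hat v,\hat v',S).\tag{17}$$

On such ranges, the exceptional event of Lemma 4 has $m\mathbf P$-measure $O(\omega e^{-\sqrt\tau/C})=o(1)$. The first and last $r$ layers are negligible in $\operatorname{tr}\mathcal K$, by (15) and the first bound in (14). So $(J,\mathcal K)$ may be replaced by $(\tilde J,(T/b)\tilde J^{(2)})$, where $\tilde J=Fvv'^\top$. Negating $W_d$ shows that the sign of $F$ is symmetric and independent of $(s,v,v',T)$.

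Under $\nu$, the set $\{(e^\top Je)^2>t\}$ has mass $\hat c\,\mu_{\hat\alpha}t^{-\hat\alpha}$. Given $(e^\top Je)^2$, the vectors $g,g'$ are independent Gaussians tilted by $|e^\top g|^{2\hat\alpha}$ and $|e^\top g'|^{2\hat\alpha}$. This agrees with (17).

*Step 3: removing the restriction on $F$.* Large $|F|$ is controlled by (14), which also bounds $m\mathbf P(|J|>\varepsilon)$.

For small $|F|$, invariance shows that $(|J|,F)$ has the law of $(|J|,o^\top Jo')$, with $o,o'$ independent uniform unit vectors. For $J\ne0$ we have $o^\top Jo'\ne0$ almost surely. By compactness, $\mathbf P(|o^\top Jo'|\le\eta|J|)\to0$ as $\eta\to0$, uniformly over deterministic $J\ne0$. Thus small $|F|$ is negligible on $\{|J|>\varepsilon\}$. Finally, $\nu(|J|=\varepsilon)=0$. ∎

### D.4. The Whole Network

Call branch $i$ *large* if $|J_i|>\varepsilon$. The branches are i.i.d., so by Lemma 5 the points $(i/m,J_i,\mathcal K_i)$ of the large branches converge to the finite Poisson process

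$$\{(t_k,\hat J_k,S_k\hat J_k^{(2)}):|\hat J_k|>\varepsilon\}.$$

Delete all other branches. Then $\Sigma$, $K^{\rm gain}$ and the masses that $\mathcal M/b$ gives to fixed rectangles are almost surely continuous functions of these points. This proves the theorem for the truncated network.

To remove the truncation, condition on the positions and weights of the large branches. The other $J_i$ are then independent and symmetric. By (14), their second moments are at most $C\varepsilon^{2-2\alpha}/m$.

On a run of $l$ consecutive small branches, the partial products of the $\mathrm{Id}+J_i$, taken from either end, are martingales. By Doob's inequality, their maximal squared distance from $\mathrm{Id}$ has mean at most

$$C\varepsilon^{2-2\alpha}\,l/m.\tag{18}$$

To control the paths, fix an intermediate threshold $1$ and condition instead on the branches with $|J_i|>1$. Their number and norms are tight. On each run between them, compare the partial products of $\mathrm{Id}+J_i$ with those of $\mathrm{Id}+J_i1_{|J_i|>\varepsilon}$. Both are martingales with bounded second moments. Their difference $\Delta_i$ is a martingale satisfying

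$$\mathbf E|\Delta_{i+1}|^2\le(1+C/m)\,\mathbf E|\Delta_i|^2+C\varepsilon^{2-2\alpha}/m .$$

Thus $\mathbf E\max_i|\Delta_i|^2\le C\varepsilon^{2-2\alpha}$, and the same holds for products taken from the other end. Hence $\max_i(|x_i|+|a_i|)$ is tight. Moreover, truncation changes both paths by an amount that vanishes uniformly, in probability, as $m\to\infty$ and then $\varepsilon\to0$.

By (14) and (15),

$$\mathbf E\sum_{i\text{ small}}|J_i|^2\le C\varepsilon^{2-2\alpha},\qquad \mathbf E\Big(\sum_{i\text{ small}}\operatorname{tr}\mathcal K_i(1)\Big)^\gamma\le C\varepsilon^{2(\gamma-\alpha)} .$$

So the small branches contribute negligibly to $K^{\rm gain}$ and $\mathcal M/b$. The same bounds at $\varepsilon=1$, with Lemma 5, show that the corresponding sums over all branches are tight. The change of the paths therefore also has a negligible effect on the contributions of the large branches.

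All these estimates hold for the Poisson model as well, because $\nu(|J|>t)=Ct^{-2\hat\alpha}$ and $\mathbf ES(1)^\gamma<\infty$. Its truncations are therefore Cauchy in probability, and the limiting measure is finite. Letting $m\to\infty$ and then $\varepsilon\to0$ proves the convergence.

It remains to see that the limit is nonzero. Sum the Poisson version of (18) over the runs. With probability tending to one as $\varepsilon\to0$, all these partial products of small factors are within $1/2$ of $\mathrm{Id}$, and hence invertible. Each $\mathrm{Id}+\hat J_k$ is almost surely invertible too. Thus $\hat x_{t_k-}$ and $\hat a_{t_k}$ are nonzero. They are independent of $(g_k,g_k')$, so $f_k\ne0$ almost surely. The description of the measure follows from that of $S$, since a stable subordinator increases only by jumps. ∎

## E. Proofs of the Corollaries

*Proof of Corollary 1.* Let $r$ be imaginary. By orthogonal invariance and the exponential formula for Poisson processes, the truncated model satisfies

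$$\mathbf E|\hat x_1|^{2r}=\exp\int_{|J|>\varepsilon}\big(|e+Je|^{2r}-1\big)\,d\nu .$$

After symmetrizing in $J\mapsto-J$, the integrand is $O(\min(|J|^2,1))$, so we may let $\varepsilon\to0$.

The image of $\nu$ under $J\mapsto Je$ is $\int_0^\infty\mathcal N(0,t\,\mathrm{Id})\,\hat c\,\hat\alpha\,t^{-1-\hat\alpha}dt$. With $h(x)=|x|^{2r}$ and $\Delta$ the Laplacian, the exponent therefore equals

$$\hat c\int_0^\infty\big(e^{t\Delta/2}h-h\big)(e)\,\hat\alpha\,t^{-1-\hat\alpha}dt=-\hat c\,\Gamma(1-\hat\alpha)\,2^{-\hat\alpha}\,(-\Delta)^{\hat\alpha}h(e).$$

For $0<s<1$, $-n/2<\operatorname{Re}r<s$ and $x\ne0$, a classical formula (see Dyda et al., 2017) states that

$$(-\Delta)^s|x|^{2r}=4^s\,\frac{\Gamma(\frac n2+r)\,\Gamma(s-r)}{\Gamma(\frac n2+r-s)\,\Gamma(-r)}\,|x|^{2r-2s}.$$

This gives (6) for imaginary $r$. The right side of (6) is analytic in the stated strip, so the moments exist there and the identity extends. It diverges as $r\uparrow\hat\alpha$, which proves the last claim. ∎

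*Proof of Corollary 2.* If $\rho<2$, then (1) gives $\hat z=+\infty$. By Theorem 3, $K/L$ and $K^{\rm gain}$ converge jointly to the same positive variable.

If $\rho>2$, then $\hat\alpha=\sqrt{2/\rho}$, and Theorem 4 gives

$$\frac K{b\,K^{\rm gain}}\Rightarrow\frac{\sum_kf_k^2S_k(1)}{\sum_kf_k^2}\in(0,\infty).$$

For $\rho<8$, this limit equals $1$ and $b/d\to1/(2\hat\alpha-1)$. For $\rho>8$, we have $b/d\asymp\tau^{(1-2\alpha)/(1+2\alpha)}\to\infty$. ∎
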